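# Stability Can Replace the Hypothesis Class, at a Sharp Price in Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhai et al. (2019) bound the adversarial risk of a classifier by a label-free stability term, its training error, and the Rademacher complexity of a hypothesis class. We ask how many labels are needed on their Gaussian mixture when the class is removed, so that stability alone must control capacity. Let $A=\sigma/\epsilon$ be the ratio of the noise level to the $\ell_\infty$ attack radius. For $A$ between a constant and $d^{0.9}$, the answer is
$$\exp\big(\Theta(A\min\{A,\sqrt{\log d}\})\big)\cdot\log d .$$
At their noise level $\sigma=d^{1/4}$ this is $\exp(\Theta(d^{1/4}\sqrt{\log d}))$. The proof rests on a halving inequality: the description length of a function is at most roughly the square of that of its restriction to a random half of the variables, at almost the same error. The inequality also shows that Boolean functions of total influence $I$ can be learned from $2^{O(I)}\log d$ uniform examples. This is optimal. It improves the known bound $2^{O(I\log I)}\log d$ and is the sample complexity predicted by the Fourier entropy–influence conjecture.

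## 1 Introduction

A classifier withstands an attack at a point when it is correct there and constant on the set of allowed perturbations. The second property, stability, can be measured without labels. Zhai et al. (2019) build a generalization bound on this observation. They also show that one label suffices, given unlabeled data, for robust learning in the Gaussian mixture of Schmidt et al. (2018).

Both results use prior knowledge. The first needs a hypothesis class of small Rademacher complexity. The second needs the label to be the mixture component. Yet stability is itself a strong restriction on a classifier, which raises a question. *On the same Gaussian mixture, with arbitrary labels, can the stability term take over the role of the Rademacher term, and how many labels does this cost?*

Existing tools give partial answers. Low-degree approximation (Klivans et al., 2008) shows that $d^{O(A^2)}$ labels suffice, which is $\exp(O(\sqrt d\log d))$ when $A=d^{1/4}$. Adding a junta theorem gives logarithmic dependence on $d$ for fixed $A$, with an exponent of about $A^4$. The sharp exponent is harder to obtain. Applying a Boolean function to the signs of the coordinates turns small total influence into stability. The question therefore contains the problem of learning low-influence Boolean functions, where the expected answer has rested on an open conjecture.

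We make three contributions.

- In Section 3.2.1, we prove a halving inequality for bounded functions on arbitrary product spaces. It gives the optimal sample complexity of low-influence Boolean functions without that conjecture.
- In Section 3.2.2, we prove a risk decomposition that holds for all measurable classifiers on the Gaussian mixture. A lower bound matches its label complexity up to a constant factor in the exponent. The exponent changes from $A^2$ to $A\sqrt{\log d}$ at $A\approx\sqrt{\log d}$.
- In Section 4, we give a learner that attains the bound with a number of unlabeled points nearly linear in $d$.

All results concern sample size. We do not claim computational efficiency.

## 2 Related works

**Unlabeled data and robust generalization.** Carmon et al. (2019) and Uesato et al. (2019) also close the Gaussian label gap with unlabeled data. Ashtiani et al. (2020) and Attias et al. (2022) treat general classes, and Hanneke and Shaeiri (2026) obtain optimal VC rates for supervised robust learning. The dimensions in these bounds are infinite for the class of all classifiers. Wei et al. (2021) derive accuracy from stability when each label class satisfies an expansion condition. We assume nothing about the labels. Learning from a net built with unlabeled data goes back to Benedek and Itai (1991) and Balcan and Blum (2010).

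**Influences and metric entropy.** Friedgut (1998) proved that Boolean functions of small total influence are close to juntas. Keller et al. (2012), Austin (2016) and Bouyrie (2017) give continuous versions. Eskenazis and Ivanisvili (2022) learn bounded low-degree functions from $O(\log d)$ examples. Our subject is the sharp factor multiplying $\log d$.

The conjecture of Friedgut and Kalai (1996) predicts that a function of total influence $I$ is concentrated on $2^{O(I)}$ Fourier coefficients; see Paraashar and Saurabh (2026) for a recent account. Kelman et al. (2020) proved concentration on $2^{O(I\log I)}$ coefficients, which gives the best earlier sample bound known to us. Our result does not settle the conjecture, because our nets need not consist of sparse polynomials.

**Techniques.** Lemma 2 below adapts the restriction and hypercontractivity method of Bourgain and Kalai (1997) and Kelman et al. (2020). A similar recursion appears in proofs of the multilinear Bohnenblust–Hille inequality. The lemma also uses color coding (Alon et al., 1995). Reconstructing a matrix from a few columns is familiar from regularity lemmas under bounded VC dimension (Lovász and Szegedy, 2010). Our new ingredient is an average of interlaced conditional expectations, which lets that reconstruction be iterated without multiplying the error.

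## 3 Main results

### 3.1 Notations and definitions

Throughout, $d\ge2$ and $\gamma\in(0,1/2]$. The letters $C,c$ denote positive universal constants that may change between occurrences. The *log-size* of a finite set is the natural logarithm of its cardinality. A classifier is a Borel map $f:\mathbb R^d\to\{\pm1\}$.

**Definition 1** (Robust risk and stability term). With $x'$ ranging over $\|x'-x\|_\infty\le\epsilon$, let
$$R_{\rm rob}(f)=\mathbb P[\exists x':f(x')\ne y],\qquad S(f)=\mathbb P[\exists x':f(x')\ne f(x)].$$
Let $R^*$ be the infimum of $R_{\rm rob}$ over all classifiers.

**Definition 2** (Gaussian mixture inputs). The input has law $\mu_\theta=\frac12\mathcal N(\theta,\sigma^2\mathbf I_d)+\frac12\mathcal N(-\theta,\sigma^2\mathbf I_d)$, and the law of $y$ given $x$ is arbitrary. We write
$$A=\sigma/\epsilon,\qquad \Psi=A\min\{A,\sqrt{\log 2d}\}.$$

**Definition 3** (Coding error). A *random function* on a probability space $X$ is a jointly measurable map $F_\omega(x)\in[-1,1]$, with $\omega$ independent of $x$. Put $\|F\|^2=\mathbb E_{\omega,x}F_\omega(x)^2$ and
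$$\operatorname{err}(F,N)=\inf_{\mathcal C}\Big(\mathbb E_\omega\min_{g\in\mathcal C}\|F_\omega-g\|_{L^2(X)}^2\Big)^{1/2}.$$
The infimum is over *codebooks* $\mathcal C$, meaning sets of functions $X\to[-1,1]$, of log-size at most $N$.

**Definition 4** (Restriction). Let $X=X_1\times\dots\times X_m$ carry a product measure, and let $J\subseteq[m]$. Then $F_J$ is the random function $x_J\mapsto F_\omega(x_J,x_{J^c})$, whose randomness is $(\omega,x_{J^c})$.

### 3.2 Robust generalization analysis

We begin with the general inequality and then apply it to the mixture. All proofs are in the appendix.

#### 3.2.1 General results

**Theorem 1** (Halving inequality). *Let $F$ be a random function on a product of $m$ probability spaces. Let $N,D\ge1$ and $\eta\in(0,1]$, and let $J$ be a uniformly random subset of $[m]$. Then*
$$\operatorname{err}\Big(F,\;N^2(2Dm/\eta)^{C\sqrt m/\eta}\Big)\le\Big(\mathbb E_J\operatorname{err}(F_J,N)^2\Big)^{1/2}+3\sum_{b=1}^m\operatorname{err}(F_{\{b\}},D)+\eta .$$

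Two features allow this inequality to be iterated. The first term on the right has coefficient one, and the exponent of the overhead grows as $\sqrt m$ rather than $m$.

Recall that the total influence of a Boolean function is the expected number of coordinates whose flip changes its value at a uniform point.

**Theorem 2.** *For $I\ge1$, the functions $\{\pm1\}^d\to\{\pm1\}$ of total influence at most $I$ have an $L^2$ $\gamma$-net of log-size at most $\exp(\gamma^{-C}I)\log2d$. They can be learned agnostically under the uniform distribution, with excess error $\gamma$ and probability $0.9$, from $\exp(\gamma^{-C}I)\log 2d$ examples. For $I\le d/2$ and large $d$, expected error below $2/5$ requires $c\,2^I\log d$ examples.*

In particular, polynomially many examples suffice for total influence $O(\log d)$. The bound of Kelman et al. gives $d^{O(\log\log d)}$ in this case.

#### 3.2.2 Learning from the Gaussian mixture

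For comparison, we recall the decomposition from which we start. Here $\hat R$ is the training error on $n$ labeled examples and $\operatorname{Rad}$ is the empirical Rademacher complexity.

**Theorem 3** (Theorem 1 in Zhai et al., 2019). *With probability at least $1-\delta$, every $f$ in a class $\mathcal F$ satisfies*
$$R_{\rm rob}(f)\le S(f)+\hat R(f)+\operatorname{Rad}(\mathcal F)+3\sqrt{\log(2/\delta)/(2n)} .$$

Taking $\mathcal F$ to be all classifiers with small $S(f)$ does not help. A classifier can be modified to fit all $n$ training labels while $S(f)$ grows by at most $n(0.8/A)^d$, which bounds the mass of the $n$ perturbation cubes. We therefore evaluate the training error on an approximation of $f$ from a finite net.

**Theorem 4.** *For $A\ge1$, the functions $\mathbb R^d\to[-1,1]$ that are $A$-Lipschitz for $\ell_\infty$ have a $\gamma$-net in $L^2(\mathcal N(0,\mathbf I_d))$ of log-size at most $\exp(\gamma^{-C}\Psi)\log2d$.*

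Write $\hat L(g)=\frac1{2n}\sum_{i=1}^n|g(x_i)-y_i|$.

**Theorem 5** (Decomposition without a hypothesis class). *Let the inputs have law $\mu_\theta$, with $A\ge1$. To each classifier $f$ one can assign, without using labels, a function $\bar f:\mathbb R^d\to[-1,1]$ with the following property. With probability at least $1-\delta$, all classifiers simultaneously satisfy*
$$R_{\rm rob}(f)\le S(f)+\hat L(\bar f)+\Delta\le2R_{\rm rob}(f)+2\Delta,$$
*where*
$$\Delta=\gamma+\sqrt{\frac{\exp(\gamma^{-C}\Psi)\log2d+\log(2/\delta)}{2n}} .$$

Minimizing the middle expression gives robust risk $2R^*+2\Delta$, up to an arbitrarily small optimization error. The number of labels cannot be substantially reduced, even if only standard accuracy is required.

**Theorem 6** (Lower bound). *There are constants $c,A_0>0$ for which the following holds. Let $A_0\le A\le d^{0.9}$ and $\theta\in\mathbb R^d$. Consider any learner that knows $\mu_\theta$ and receives $n\le e^{c\Psi}\log d$ labeled examples. There is a deterministic labeling with $R^*\le0.01$ on which its expected standard risk is at least $1/5$.*

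Take $\|\theta\|_2=\sqrt d$, $\sigma=d^{1/4}$ and $\epsilon=1/2$. If the label is the mixture component, Zhai et al. need one label. If we only know that some classifier has robust risk at most $1\%$, then reaching robust risk $5\%$ takes $\exp(\Theta(d^{1/4}\sqrt{\log d}))$ labels, however much unlabeled data is available.

**Proof sketch.** The proof of Theorem 4 has three steps. First, we smooth the function so that its restriction to a small random block of coordinates has little high-frequency content (Lemma 1). Second, we show that low-frequency content is sparse (Lemma 2). This settles the case $A\lesssim\sqrt{\log d}$ and controls the single-block terms in Theorem 1. Third, restricting to a random half of the coordinates halves the expected $\ell_1$ norm of the gradient, so Theorem 1 gives a recursion (Lemma 3). It ends with about $A/\sqrt{\log d}$ pieces, each of description length $d^{O(1)}$, and these lengths multiply.

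## 4 Algorithm

Suppose that $\sigma$ is known and $\theta$ is not. A mixture of $k$ axis-aligned Gaussians can be learned to total variation distance $\gamma$, with high constant probability, from $\tilde O(kd/\gamma^2)$ samples (Ashtiani et al., 2018). Replacing the estimate by a nearest $\mu_{\hat\theta}$ at most doubles its error.

**Algorithm 1.**

1. From $\tilde O(d/\gamma^2)$ unlabeled points, find $\hat\theta$ with $\mathrm{TV}(\mu_\theta,\mu_{\hat\theta})\le\gamma$.
2. Define the stability term $\hat S$ and the map $f\mapsto\bar f$ using $\mu_{\hat\theta}$.
3. Return a classifier that minimizes $\hat S(f)+\hat L(\bar f)$ to within $\gamma$.

Passing between $\mu_\theta$ and $\mu_{\hat\theta}$ changes both $S(f)$ and the approximation error in Appendix E by $O(\gamma)$, uniformly in $f$. Algorithm 1 therefore reaches robust risk $2R^*+O(\gamma)$, with probability $0.9$, from $\exp(\gamma^{-C}\Psi)\log2d$ labels.

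## 5 Conclusion

On the Gaussian mixture, stability controls capacity without a hypothesis class, and we have determined the exponent of the resulting label complexity up to a constant factor. The same argument gives the optimal sample complexity of low-influence Boolean functions. The optimal dependence on $\gamma$ remains open, as does an efficient membership-query version of Theorem 2.

## A Background

We treat the infimum in Definition 3 as attained; nearly optimal codebooks give the same conclusions. We often use $|\operatorname{err}(F,N)-\operatorname{err}(G,N)|\le\|F-G\|$, and the following three facts.

**(A1)** Let $\mathcal C$ be a codebook of log-size at most $N$, with $N\ge1$. Let $\|\cdot\|_{\rm emp}$ be the empirical $L^2$ norm on $q$ independent points. Hoeffding's maximal inequality gives
$$\mathbb E\max_{g,g'\in\mathcal C}\big|\|g-g'\|_{\rm emp}^2-\|g-g'\|_2^2\big|\le C\sqrt{N/q}.$$

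**(A2)** (Enflo, 1969.) For vectors $(\Phi_J)_{J\subseteq[m]}$ in a Hilbert space and uniform $J$,
$$\mathbb E\|\Phi_J-\Phi_{J^c}\|^2\le\sum_{b=1}^m\mathbb E\|\Phi_J-\Phi_{J\triangle\{b\}}\|^2 .$$
In the Walsh expansion, the two sides are $4\sum_{|U|\text{ odd}}\|\hat\Phi(U)\|^2$ and $4\sum_U|U|\,\|\hat\Phi(U)\|^2$.

**(A3)** Suppose $\operatorname{err}(F,N)\le\gamma$ whenever $F$ is uniform on a finite subset of a class. Then the class has a $4\gamma$-net of size at most $2e^N$. Indeed, take a finite subset with pairwise distances above $4\gamma$. At least half its members lie within $2\gamma$ of a codeword, and no codeword serves two of them. A maximal such subset is the required net.

## B Proof of Theorem 1

Write $\bar e=(\mathbb E_J\operatorname{err}(F_J,N)^2)^{1/2}$. In Steps 1 and 2, every factor is the uniform space $[q]$.

**Step 1: approximations that barely depend on $J$.** For each $J$, fix an optimal codebook for $F_J$. Let $M_J(\omega,x_{J^c})$ be the index of the nearest codeword. For integers $a\ge0$, define
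$$\mathcal G_{J,a}=\sigma\big(x,\;(M_K)_{|K\triangle J|\le a}\big),\qquad\Phi_{J,a}=\mathbb E[F\mid\mathcal G_{J,a}],\qquad\Phi_J=\frac1h\sum_{a=1}^h\Phi_{J,2a},$$
where $h=\lceil8\sqrt m/\eta\rceil$. The codeword indexed by $M_J$, evaluated at $x_J$, is measurable for each $\mathcal G_{J,a}$. Hence $\|F-\Phi_J\|\le\operatorname{err}(F_J,N)$.

Let $|J\triangle J'|=1$. Both $\mathcal G_{J,2a}$ and $\mathcal G_{J',2a}$ lie between $\mathcal G_{J,2a-1}$ and $\mathcal G_{J,2a+1}$. With $Y_a=\Phi_{J,2a+1}-\Phi_{J,2a-1}$, we therefore have
$$\Phi_{J,2a}-\Phi_{J',2a}=\mathbb E[Y_a\mid\mathcal G_{J,2a}]-\mathbb E[Y_a\mid\mathcal G_{J',2a}].$$
This difference has norm at most $2\|Y_a\|$. It is $\mathcal G_{J,2a+1}$-measurable and has mean zero given $\mathcal G_{J,2a-1}$, so the differences for distinct $a$ are orthogonal. Since $\sum_a\|Y_a\|^2\le1$, we get $\|\Phi_J-\Phi_{J'}\|\le2/h$.

By (A2), $\mathbb E_J\|\Phi_J-\Phi_{J^c}\|\le2\sqrt m/h\le\eta/4$. We can thus fix $J$ with
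$$\|F-\Phi_J\|+2\|\Phi_J-\Phi_{J^c}\|\le\bar e+\eta/2.\tag{1}$$

**Step 2: reconstruction.** Write $x=(y,z)$ with $y=x_J$. For fixed $z$, the function $\Phi_J(\cdot,z)$ is determined by the indices $M_K$ with $|K\triangle J|\le2h$, listed for every value of $x_{J\setminus K}$. There are at most $((m+1)q)^{2h}$ such indices. So $\Phi_J(\cdot,z)$ lies in a codebook $\mathcal R_z$, not depending on $\omega$, of log-size at most
$$N_1=N((m+1)q)^{2h}.$$
Likewise, $\Phi_{J^c}(y,\cdot)$ lies in a codebook of log-size at most $N_1$ that depends only on $y$.

Draw independent points $y_1,\dots,y_k$, with $k=\lceil CN_1/\eta^4\rceil$. Record the functions $\Phi_{J^c}(y_l,\cdot)$ for $l\le k$. This record has at most $e^{kN_1}$ possible values. For each $z$, let $G(\cdot,z)$ be the member of $\mathcal R_z$ closest to $\Phi_{J^c}(\cdot,z)$ in the empirical norm on $y_1,\dots,y_k$. Then $G$ is determined by the record.

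Since $\Phi_J(\cdot,z)\in\mathcal R_z$, we have $\|G-\Phi_J\|_{\rm emp}\le2\|\Phi_{J^c}-\Phi_J\|_{\rm emp}$ for each $z$. By (A1),
$$\mathbb E_{y_1,\dots,y_k}\|G-\Phi_J\|^2\le4\|\Phi_{J^c}-\Phi_J\|^2+\eta^2/4 .$$
Fix points that achieve this bound. Together with (1), this gives
$$\operatorname{err}(F,N')\le\bar e+\eta,\qquad N'=C\eta^{-4}N^2((m+1)q)^{4h}.\tag{2}$$

**Step 3: general factors.** Draw $q=\lceil CD(m/\eta)^4\rceil$ independent points from each factor. They form a grid $Z$, indexed by $[q]^m$. Let $F^Z$ be $F$ restricted to the grid. Restricting codebooks gives $\mathbb E_Z\operatorname{err}(F^Z_J,N)^2\le\operatorname{err}(F_J,N)^2$. Hence (2) yields
$$\big(\mathbb E_Z\operatorname{err}(F^Z,N')^2\big)^{1/2}\le\bar e+\eta.\tag{3}$$

We next show that the grid nearly preserves distances. Let $|\cdot|_b$ be the $L^2$ norm in which the first $b$ factors carry their empirical measures. Obtain $F^{(b)}$ from $F$ by replacing every restriction to factor $b$ with its nearest codeword, in an optimal codebook of log-size at most $D$ for $F_{\{b\}}$. Let $\delta_b$ be the maximal deviation in (A1) for that codebook. For all $\omega,\omega'$,
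$$|F^{(b)}_\omega-F^{(b)}_{\omega'}|_{b-1}\le|F^{(b)}_\omega-F^{(b)}_{\omega'}|_b+\sqrt{\delta_b}.$$
Applying the triangle inequality for $b=1,\dots,m$ gives
$$|F_\omega-F_{\omega'}|_0\le|F_\omega-F_{\omega'}|_m+\rho(\omega,Z)+\rho(\omega',Z),\tag{4}$$
where
$$\rho(\omega,Z)=\sum_b\Big(|F_\omega-F^{(b)}_\omega|_{b-1}+|F_\omega-F^{(b)}_\omega|_b+\sqrt{\delta_b}\Big).$$
The functions $F^{(b)}$ do not depend on $Z$. By (A1) and the choice of $q$,
$$(\mathbb E\rho^2)^{1/2}\le2\sum_b\operatorname{err}(F_{\{b\}},D)+\eta .$$

Let $M$ index the codeword nearest to $F^Z$ in the codebook of (3). Let $\omega'$ be a conditionally independent copy of $\omega$ given $(M,Z)$. Then $(\omega',Z)$ has the same law as $(\omega,Z)$, and
$$\mathbb E\big|F_\omega-\mathbb E[F_\omega\mid M,Z]\big|_0^2=\tfrac12\mathbb E|F_\omega-F_{\omega'}|_0^2,\qquad\tfrac12\mathbb E|F_\omega-F_{\omega'}|_m^2\le(\bar e+\eta)^2 .$$
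For each $Z$, the conditional means form a codebook of log-size at most $N'$. Thus (4) gives
$$\operatorname{err}(F,N')\le\bar e+\eta+\sqrt2\,(\mathbb E\rho^2)^{1/2}.$$
Replacing $\eta$ by $\eta/3$ and substituting $q$ and $h$ proves the theorem. ∎

## C Proof of Theorem 4

We use a setting that covers both Gaussian space and the cube. Fix a power of two $B\ge2$. Put $w_0=0$, and for $j\ge1$ put
$$a_j=\min\{1,4^j/B^2\},\qquad\ell_j=B^2a_j+j,\qquad w_j=a_j^{3/4}+j/B .$$
Let $\Omega$ be a probability space generated by increasingly fine finite partitions $\mathcal A_0,\mathcal A_1,\dots$, with $\mathcal A_0$ trivial. Assume that, for a universal constant $C_0$,
$$\text{every cell of }\mathcal A_j\text{ has probability at least }e^{-C_0\ell_j}\qquad(j\ge1).\tag{5}$$

Let $E_j$ denote conditional expectation given $\mathcal A_j$, and let $E_j^i$ apply it in coordinate $i$ of $\Omega^d$. Define
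$$\operatorname{Inf}_j(f)=\sum_i\|f-E^i_jf\|_1 .$$
A random function $F$ is *$t$-regular* if $\mathbb E\operatorname{Inf}_j(F)\le t2^{-j}$ for all $j\ge0$.

Choose an orthonormal basis of $L^2(\Omega)$ consisting of the constant $1$, of level $0$, and a basis of the range of each $E_j-E_{j-1}$, of level $j$. By (5), level $j$ has at most $e^{C_0\ell_j}$ elements, each bounded by $e^{C_0\ell_j}$. Write $\psi_\alpha$ for the product basis, $\hat f(\alpha)$ for the coefficients, and $|\alpha_i|$ for the level in coordinate $i$. Set
$$W(\alpha)=\sum_iw_{|\alpha_i|},\qquad f^{>u}=\sum_{W(\alpha)>u}\hat f(\alpha)\psi_\alpha .$$

**Lemma 1** (Smoothing). *Let $F$ be $rB$-regular and let $m\ge1$ be an integer. There is an $rB$-regular $G$ such that, for all $u>0$:*

1. *$\|F-G\|^2\le Cr/m$.*
2. *$\|G^{>u}\|\le e^{-u/m}$.*
3. *If the coordinates are assigned independently and uniformly to $m$ blocks, the restriction to block $b$ satisfies $\mathbb E\|(G_{\{b\}})^{>u}\|^2\le e^{-u}$.*

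*Proof.* Let $\nu_j=e^{w_j}-1$ and $p_j=\min\{1,\nu_j/m\}$. The $p_j$ increase from $0$ to $1$. The operator $T=\sum_{j\ge0}(p_{j+1}-p_j)E_j$ is a convex combination of conditional expectations, and it multiplies level $j$ by $1-p_j$. Put $G=T^{\otimes d}F$. This operator contracts $L^1$ and $L^\infty$ and commutes with each $E^i_j$, so $G$ is $rB$-regular.

We have $\nu_j\le w_je^{w_j}$ and $e^{1/B}/2<5/6$. Splitting the following sum at $2^j=B$ gives
$$\sum_{j\ge1}2^{-j}\nu_j\le e\sum_{j\ge1}(e^{1/B}/2)^j\big(a_j^{3/4}+j/B\big)\le C/B .$$
Telescoping over coordinates now gives
$$\mathbb E\|F-G\|_1\le\sum_{j\ge0}p_{j+1}\,\mathbb E\operatorname{Inf}_j(F)\le Cr/m .$$
Since $|F-G|\le2$, part 1 follows. Part 2 follows from $1-p_j\le e^{-w_j/m}$.

For part 3, let $W_b(\alpha)$ be the contribution of block $b$ to $W(\alpha)$. By Parseval's identity and Markov's inequality applied to $e^{W_b}$, the expectation in question is
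$$\sum_\alpha\mathbb E\hat G(\alpha)^2\,\mathbb P[W_b(\alpha)>u]\le e^{-u}\sum_\alpha\mathbb E\hat F(\alpha)^2\prod_i(1-p_{|\alpha_i|})^2\Big(1+\frac{\nu_{|\alpha_i|}}m\Big).$$
Every factor in the product is at most one. ∎

**Lemma 2** (Sparsity). *Let $t,u\ge1$ and $\zeta\in(0,1/2]$, and suppose $\mathbb E\operatorname{Inf}_0(F)\le t$. Put $\Lambda=\exp\big(CuB(uB+\log(t/\zeta))\big)$. Then*
$$\operatorname{err}(F,\Lambda\log2d)\le\zeta+\|F^{>u}\| .$$
*This bound is attained by a codebook whose members each depend on at most $\Lambda$ coordinates.*

*Proof.* A *pattern* is a sequence $(k_1,\dots,k_s)$ of positive integers with $\sum_lw_{k_l}\le u$. It satisfies $s\le\sum_lk_l\le uB$, so there are at most $2^{uB}$ patterns.

Fix a pattern and a coloring of the coordinates with $s$ colors. Let $V_l$ be spanned by the level-$k_l$ basis functions of single coordinates of color $l$. Each $g\in V_l$ is a sum of independent centered terms, so (5) gives $\mathbb Eg^4\le(3+e^{C_0\ell_{k_l}})(\mathbb Eg^2)^2$.

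For a set $v$ of colors, let $V_v=\bigotimes_{l\in v}V_l$, with orthogonal projection $\Pi_v$. By Minkowski's inequality, $\|g\|_4\le K_v\|g\|_2$ on $V_v$, where $K_v=\exp(C\sum_{l\in v}\ell_{k_l})$. Duality and Hölder's inequality give, for every $g$,
$$\|\Pi_vg\|_2\le K_v\|g\|_{4/3}\le K_v\,\mathbb P[g\ne0]^{1/4}\|g\|_2.\tag{6}$$

Since $\sum_la_{k_l}/u\le1$, Kraft's inequality provides a full binary tree whose leaves are the colors and whose depths satisfy $h_l\le\min\{s-1,\lceil\log_2(u/a_{k_l})\rceil\}$. Using $2+\log_2x\le Cx^{1/4}$ for $x\ge1$, we get
$$\sum_l\ell_{k_l}(h_l+1)\le CB^2u^{1/4}\sum_la_{k_l}^{3/4}+s\sum_lk_l\le Cu^2B^2.\tag{7}$$

Fix $\xi\in(0,1/2]$, and identify each node with the set of colors below it. We construct numbers $M_v$ with the following property.

*For every $[-1,1]$-valued $f$ on the coordinates with colors in $v$, deleting at most $M_v$ of its coefficients in $V_v$ leaves $\ell_2$ norm at most $(3|v|-2)\,\xi\sqrt{1+\operatorname{Inf}_0(f)}$.*

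At a leaf $l$, a coefficient of $f$ in coordinate $i$ equals the same coefficient of $f-E_0^if$. The coefficients in $V_l$ therefore have $\ell_1$ norm at most $e^{2C_0\ell_{k_l}}\operatorname{Inf}_0(f)$. After the $M$ largest are deleted, each remaining one is at most $M^{-1/2}$ in absolute value. So $M_{\{l\}}=\lceil e^{4C_0\ell_{k_l}}\xi^{-4}\rceil$ works.

Now let $v$ have children $v_1,v_2$, with variables $y,z$. For basis functions $\psi_\alpha\in V_{v_1}$, put $c_\alpha(z)=\langle f(\cdot,z),\psi_\alpha\rangle$. Let $\mathcal I(z)$ index the $\lfloor M_{v_1}\rfloor$ largest of these in absolute value. Set
$$\tau=(\xi/K_v)^4,\qquad\mathcal I_1=\{\alpha:\mathbb P_z[\alpha\in\mathcal I(z)]>\tau\}.$$
Then $|\mathcal I_1|\le M_{v_1}/\tau$. For $\alpha\notin\mathcal I_1$, split $c_\alpha$ according to whether $\alpha\in\mathcal I(z)$. Apply (6) to the part where it is, and the induction hypothesis to the rest. Since $\sum_\alpha\|c_\alpha\|_2^2\le1$ and $\mathbb E_z\operatorname{Inf}_0(f(\cdot,z))\le\operatorname{Inf}_0(f)$,
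$$\Big(\sum_{\alpha\notin\mathcal I_1}\|\Pi_{v_2}c_\alpha\|_2^2\Big)^{1/2}\le\xi+(3|v_1|-2)\,\xi\sqrt{1+\operatorname{Inf}_0(f)} .$$
Define $\mathcal I_2$ symmetrically and delete $\mathcal I_1\times\mathcal I_2$. This proves the property with $M_v=M_{v_1}M_{v_2}(K_v/\xi)^8$.

By (7), the value at the root is at most $M=\exp(Cu^2B^2+CuB\log(1/\xi))$. Put $\lambda=\xi^2/M$. Every $f:\Omega^d\to[-1,1]$ then satisfies
$$\sum_{\psi_\alpha\in V_{[s]}}\min\{\hat f(\alpha)^2,\lambda\}\le10s^2\xi^2(1+\operatorname{Inf}_0(f)).$$

Suppose $0<W(\alpha)\le u$ and $\alpha$ has $s$ nonconstant coordinates. A uniformly random $s$-coloring gives them distinct colors with probability $s!/s^s\ge e^{-uB}$. In that event $\psi_\alpha\in V_{[s]}$ for some pattern. Averaging over colorings and summing over patterns gives
$$\mathbb E\sum_{0<W(\alpha)\le u}\min\{\hat F(\alpha)^2,\lambda\}\le e^{CuB}\xi^2t .$$
Choose $\xi$ to make the right side $\zeta^2/4$. Then $\log(1/\lambda)\le CuB(uB+\log(t/\zeta))$.

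Keep the constant coefficient and the coefficients with $W(\alpha)\le u$ whose square exceeds $\lambda$. At most $2/\lambda$ are kept. Round them to multiples of $\zeta\sqrt\lambda/4$ and clip the resulting function to $[-1,1]$. Its error is at most $\zeta+\|F^{>u}\|$, and it depends on at most $2uB/\lambda$ coordinates. The set of indices with $W(\alpha)\le u$ has log-size at most $CuB^2\log2d$. Counting the choices of indices and rounded values completes the proof. ∎

Let $\mathcal E_d(r,N)$ be the supremum of $\operatorname{err}(F,N)$ over $rB$-regular random functions on $\Omega^d$. It is nondecreasing in $r$ and in $d$.

**Lemma 3** (Recursion).

*(a) For $r\ge1$, put $\Lambda=\exp((r/\gamma)^CB^2)$. Then $\mathcal E_d(r,\Lambda\log2d)\le\gamma$, using codewords that each depend on at most $\Lambda$ coordinates.*

*(b) For $r\ge2$ and $N\ge1$,*
$$\mathcal E_d\Big(r,\;N^2\exp\big(Cr^{0.7}(B^2\log^2r+\log\log2d)\big)\Big)\le\mathcal E_d(r/2,N)+Cr^{-0.1}.$$

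*Proof.* For (a), apply Lemma 1 with $m=\lceil Cr/\gamma^2\rceil$. Then apply Lemma 2 to $G$ with $u=m\log(3/\gamma)$ and $\zeta=\gamma/3$.

For (b), take $m=\lceil r^{1.2}\rceil$, $\eta=r^{-0.1}$, $\zeta=\eta/m$ and $u=2\log(1/\zeta)$. Lemma 1 gives $G$ with $\|F-G\|\le C\eta$. Assign the coordinates at random to $m$ blocks. Part 3 of Lemma 1 and Lemma 2 give
$$\mathbb E\operatorname{err}(G_{\{b\}},D)\le2\zeta,\qquad\log D=CB^2\log^2r+\log\log2d .$$
Apply Theorem 1 to these blocks and average over the assignment. The single-block terms total at most $6\eta$. The overhead has the stated form because $\sqrt m/\eta\le Cr^{0.7}$.

It remains to bound the term involving $G_J$. Regard $G_J$ as a function on $\Omega^d$ that ignores the frozen coordinates, and include both the assignment and $J$ in its randomness. Each coordinate is free with probability $1/2$, so this random function is $(rB/2)$-regular. A codebook for it yields a codebook for each fixed assignment and $J$, by averaging the codewords over the frozen coordinates. This does not increase the error. Hence $\mathbb E\operatorname{err}(G_J,N)^2\le\mathcal E_d(r/2,N)^2$, and Jensen's inequality finishes the proof. ∎

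*Proof of Theorem 4.* Let $B$ be the least power of two above $C\gamma^{-2}\min\{A,\sqrt{\log2d}\}$. For $j\ge1$, put $B_j=\min\{2^j,B\}$. Let $\mathcal A_j$ consist of the dyadic intervals of length $2^{-j}$ in $[-B_j,B_j)$ and the two remaining tails. These partitions satisfy (5) for the standard Gaussian. The limiting operator $E_\infty$ averages over each tail beyond $\pm B$ and changes nothing else.

Let $v$ be a Lipschitz function of one variable, and let $\varphi$ be the Gaussian density. On a bounded cell $Q$ of $\mathcal A_j$, the density varies by a factor of at most $e$, so
$$\int_Q|v-E_jv|\,\varphi\le e2^{-j}\int_Q|v'|\,\varphi .$$
On a tail beyond $\pm a$, the same inequality holds with constant $2/a$, because $\int_s^\infty\varphi\le\varphi(s)/s$. On the whole line it holds with a universal constant, because $\int_s^\infty\varphi\le2\varphi(s)$ for $s\ge0$. Consequently
$$\|E_\infty v-E_jv\|_1\le C2^{-j}\|v'\|_1\qquad(j\ge0).$$
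For $2^j\le B$ this uses $E_\infty-E_j=E_\infty(1-E_j)$. For larger $j$, the difference vanishes on the tails.

Now let $g:\mathbb R^d\to[-1,1]$ be $A$-Lipschitz for $\ell_\infty$, so that $\sum_i|\partial_ig|\le A$ almost everywhere. The function $\tilde g=E_\infty^{\otimes d}g$ is $C_1A$-regular for a universal $C_1$. Moreover,
$$\|g-\tilde g\|_2^2\le2\sum_i\|g-E^i_\infty g\|_1\le2\min\{2A/B,\;4de^{-B^2/2}\}\le\gamma^2 .$$
By (A3), it suffices to code $C_1A$-regular random functions with error $O(\gamma)$ and then rescale $\gamma$.

If $A\le\sqrt{\log2d}$, then $C_1A\le B$. Lemma 3(a) with $r=1$ gives log-size $\exp(\gamma^{-C}A^2)\log2d$.

Otherwise, $\log\log2d\le B^2$. Put $r_k=2^k\gamma^{-10}$. Lemma 3 gives numbers $N_k$ with
$$\log N_0\le\gamma^{-C}B^2,\qquad\log N_k\le2\log N_{k-1}+CB^2r_k^{0.8},$$
$$\mathcal E_d(r_k,N_k)\le\gamma+C\sum_{i\ge1}r_i^{-0.1}\le C\gamma .$$
Dividing the recursion by $2^k$ and summing gives $\log N_k\le2^k\gamma^{-C}B^2$. For the least $k\ge0$ with $r_kB\ge C_1A$, we have $2^kB\le\gamma^{-C}A$. Therefore $\log N_k\le\gamma^{-C}A\sqrt{\log2d}$, as required. ∎

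## D Proof of Theorem 2

Take $\Omega=\{\pm1\}$ and $B=2$, and let $\mathcal A_j$ be the partition into points for $j\ge1$. A Boolean function of total influence at most $I$ is then $I$-regular. Direct iteration of Lemma 3 would raise $\log d$ to a growing power. The following lemma prevents this.

**Lemma 4** (Dimension reduction). *For $r\ge2$ there is $d_r\le\exp(r^C)$ such that, for all $d$ and $N\ge1$,*
$$\mathcal E_d(r,r^CN\log2d)\le\mathcal E_{d_r}(r,N)+3/r .$$

*Proof.* Let $F$ be $2r$-regular. By Lemma 3(a), it is within $1/r$ of a random function that depends on at most $k\le\exp(r^C)$ coordinates. Put $\beta=r^{-2}$, $k'=\lceil2k/\beta\rceil$ and $d_r=kk'$. We may assume $d\ge k$. Averaging out the other coordinates preserves regularity. At a cost of $1/r$, we may therefore assume $F(x)=H(x_{s_1},\dots,x_{s_k})$, where $H$ and the distinct indices $s_i$ are random.

Draw independent uniform $c_1,\dots,c_k\in[k']$. On $\{\pm1\}^{[k]\times[k']}$, define
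$$F'(y)=H(y_{1,c_1},\dots,y_{k,c_k}).$$
This function is $2r$-regular. Hence there is an index $M$, taking at most $e^N$ values, such that $G=\mathbb E[F'\mid M]$ satisfies $\|F'-G\|\le\mathcal E_{d_r}(r,N)$.

Let $U_M=\{(i,a):\mathbb P[c_i=a\mid M]\ge\beta\}$, and let $G'$ be $G$ averaged over the coordinates outside $U_M$. The nonzero Fourier coefficients of $G$ are indexed by pairs $(T,a)$ with $T\subseteq[k]$ and $a\in[k']^T$. If some $(i,a_i)\notin U_M$, the Cauchy–Schwarz inequality gives
$$\hat G(T,a)^2=\mathbb E\big[\hat H(T)\mathbf 1_{c_T=a}\mid M\big]^2\le\beta\,\mathbb E\big[\hat H(T)^2\mathbf 1_{c_T=a}\mid M\big].$$
Summing these inequalities gives $\|G-G'\|^2\le\beta$.

For a fixed value $\mu$ of $M$, put $R_\mu=\{i:(i,c_i)\in U_\mu\}$. Each $i$ occurs in at most $1/\beta$ pairs of $U_\mu$. So, unconditionally,
$$\mathbb Ee^{|R_\mu|}\le\big(1+2/(\beta k')\big)^k\le e .$$
By Jensen's inequality, $\mathbb E|R_M|\le\log\sum_\mu\mathbb Ee^{|R_\mu|}\le N+1$.

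Average $G'$ over all coordinates other than the $(i,c_i)$. This does not increase its distance to $F'$, and the result depends only on the $(i,c_i)$ with $i\in R_M$. Renaming $(i,c_i)$ as $s_i$ gives an approximation of $F$. It is determined by $M$ and the list $(i,c_i,s_i)_{i\in R_M}$.

Replace this approximation by zero when $|R_M|>(N+1)/\beta$, which adds at most $\sqrt\beta$ to the error. The resulting codebook has log-size at most
$$1+N+\beta^{-1}(N+1)\log(1+kk'd)\le r^CN\log2d .$$
The total additional error is $1/r+2\sqrt\beta=3/r$. ∎

Apply Lemma 3(b) in dimension $d_r$, and then Lemma 4. Since $\log2d_r\le r^C$, we obtain
$$\sup_d\mathcal E_d\big(r,N^2e^{Cr^{0.8}}\log2d\big)\le\sup_d\mathcal E_d(r/2,N\log2d)+Cr^{-0.1}.$$
Start from Lemma 3(a) at $r_0=\gamma^{-10}$, and iterate as in Appendix C until $2r\ge I$. This gives error $O(\gamma)$ at log-size $\exp(\gamma^{-C}I)\log2d$. Fact (A3) gives the net, after rescaling $\gamma$. Empirical risk minimization over the signs of its members gives the learner. The lower bound is proved at the end of Appendix F. ∎

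## E Proof of Theorem 5

For a classifier $f$, define
$$g_f(x)=\frac{\min\{\epsilon,\operatorname{dist}_\infty(x,f^{-1}(-1))\}-\min\{\epsilon,\operatorname{dist}_\infty(x,f^{-1}(1))\}}{\epsilon},$$
where the distance to the empty set is infinite. This function takes values in $[-1,1]$ and is $(2/\epsilon)$-Lipschitz. It equals $f$ wherever $f$ is stable.

Put $L(g)=\frac12\mathbb E|g(x)-y|$. At a stable point, the loss of $g_f$ equals the robust loss of $f$. At an unstable point, the robust loss is one. Therefore
$$R_{\rm rob}(f)\le S(f)+L(g_f)\le2R_{\rm rob}(f).\tag{8}$$

Apply Theorem 4, with Lipschitz constant $2A$, to each standardized mixture component. We obtain net elements $g_+,g_-$ within $\gamma$ of $g_f$ under the respective components. Let $\pi_\pm(x)$ be the posterior probabilities of the components, and set $\bar f=\pi_+g_++\pi_-g_-$. Jensen's inequality gives $\|\bar f-g_f\|_{L^2(\mu_\theta)}\le\gamma$.

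The set of possible functions $\bar f$ does not depend on the labeled sample and has log-size at most $\exp(\gamma^{-C}\Psi)\log2d$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\hat L(\bar f)-L(g_f)|\le\Delta$ for all $f$. Combining this with (8) proves the theorem. ∎

## F Proof of Theorem 6

**Construction.** Put $c_0=10^{-3}$, $b=\min\{A,\sqrt{\log2d}\}$ and $d'=\lfloor d/2\rfloor$. Let
$$k=\max\{2,\lfloor e^{c_0^2b^2}\rfloor\},\qquad s=\lfloor c_0A/\sqrt{\log k}\rfloor .$$
For $A_0$ large and $A_0\le A\le d^{0.9}$, we have $s\ge1$, $sk\le d/2$ and $s\log k\ge c\Psi$.

Write $z=(x-\theta)/\sigma$. Divide the first $sk$ coordinates into $s$ groups of size $k$. The *cell* $\kappa(x)\in[k]^s$ lists the position of the largest coordinate of $z$ in each group. For a map $\tau$ from cells to the last $d'$ coordinates, define
$$f_\tau(x)=\operatorname{sign}\big(z_{\tau(\kappa(x))}\big).$$

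**Stability.** Under either component, a group consists of variables $z_i=v_i+Z_i$, with fixed $v_i$ and independent standard Gaussians $Z_i$. Let $\Gamma$ be the gap between its two largest entries, and let $t>0$. Shifting $Z_i$ by $t$ and then applying Jensen's inequality gives
$$\mathbb P[\Gamma>t]=\sum_i\mathbb E\Big[\mathbf 1_{\{z_i\text{ is largest}\}}\,e^{-tZ_i-t^2/2}\Big]\ge\exp\big(-t\sqrt{2\log k}-t^2/2\big).$$
The classifier $f_\tau$ is stable at $x$ if all $s$ gaps exceed $2/A$ and $|z_{\tau(\kappa(x))}|>1/A$. Given the component, the cell is independent of the last $d'$ coordinates. Hence
$$S(f_\tau)\le s\Big(\frac{2\sqrt{2\log k}}A+\frac2{A^2}\Big)+\frac1A\le0.01 .$$
The labeling $y=f_\tau(x)$ therefore has $R^*\le0.01$.

**Number of labels.** Choose $\tau$ uniformly at random, and let $n\le k^s\log_2(d')/200$. Consider a test point from the component centered at $\theta$. Its cell is uniform, so the number $\nu$ of training points in that cell has mean $n/k^s$. By Markov's inequality, $\nu\le\frac12\log_2d'$ with probability at least $0.99$.

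Condition on the training inputs and the test cell. The signs at those $\nu$ points divide the $d'$ candidate coordinates into at most $2^\nu$ classes. Given the training labels, the value of $\tau$ at the test cell is uniform on one class $V$. Averaging over $\tau$ gives $\mathbb E|V|^{-1}\le2^\nu/d'$.

The last $d'$ signs of the test point are independent and uniform. The correlation of any prediction with the test label is thus at most
$$\mathbb E\Big|\frac1{|V|}\sum_{i\in V}\operatorname{sign}(z_i)\Big|\le\sqrt{2^\nu/d'} .$$
Removing the conditioning bounds the correlation by $0.01+(d')^{-1/4}\le0.2$. The expected error is then at least $2/5$ on this component, and at least $1/5$ on the mixture. Some fixed $\tau$ attains this bound. Finally, $k^s\log_2(d')/200\ge e^{c\Psi}\log d$ for a smaller $c$ and large $A_0$. ∎

For the lower bound in Theorem 2, take $s=\lfloor I\rfloor-1$ and $f_\tau(x)=x_{\tau(x_1,\dots,x_s)}$ on the cube, with $\tau$ again mapping into the last $d'$ coordinates. This function has total influence at most $s+1\le I$. The same argument, with $2^s$ cells, gives expected error at least $2/5$ whenever $n\le2^s\log_2(d')/200$. ∎
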